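# Bin packing with a fixed number of bins, up to one item

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a set of items fits into $k$ bins is NP-hard for $k=2$, and W[1]-hard in $k$ even for unary sizes. Allowing one extra bin makes the task fixed-parameter tractable. We show that the extra bin is needed for a single item only. Given $k$ bins of arbitrary capacities and a binary input of length $L$, our algorithm runs in time $2^{O(k^2\log k)}L^{O(1)}$ and either packs all items except the largest or correctly reports that the items do not fit. For MULTIPLE KNAPSACK with largest profit $p_{\max}$, we obtain profit $OPT-p_{\max}$ in polynomial time for every fixed $k$, and profit $OPT-(1+\epsilon)p_{\max}$ in time $f(k,\epsilon)L^{O(1)}$. In contrast, for two-dimensional items and bins of varying capacities, it is NP-hard to omit fewer than $\lfloor k/2\rfloor$ items, for every fixed $k\ge2$.

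## 1 Introduction

This paper determines how many items must be given up to make BIN PACKING with few bins tractable. We are given $n$ items with integer sizes and $k$ bins with integer capacities, which may differ from bin to bin. Numbers are encoded in binary unless stated otherwise, and $L$ denotes the length of the input.

Deciding whether all items fit is NP-hard for two bins. Jansen, Kratsch, Marx and Schlotter [10] proved that the problem is W[1]-hard parameterized by $k$, even for equal capacities and unary encoding. Tight lower bounds for pseudopolynomial algorithms were later given in [1]. For equal capacities, Jansen et al. also showed that items fitting into $k$ bins can be packed into $k+1$ bins in time $2^{O(k\log^2k)}+O(L)$. In polynomial time, $O(\log k)$ extra bins suffice [7], while a recent preprint shows that achieving any constant number of extra bins is NP-hard [14].

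The algorithm of [10] makes full use of its extra bin, which receives a group of items from every class of medium sizes and any number of small items. We ask how many items the extra bin really has to take.

The classical bound is $k-1$: fill the bins one after another, and discard the items that straddle two bins. This is a textbook example of an additive approximation [8, Chapter 12] for the problem of packing as many items as possible [4]. Approximation schemes for that problem [3, 9] lose an $\epsilon$-fraction of the items. The additive scheme of Buchem et al. [2] overloads each bin by at most $\epsilon$ times the largest size, but each overloaded bin may then have to give up an item. For binary sizes, we know of no earlier bound independent of both $k$ and $n$, even if time $L^{f(k)}$ is allowed. Our main result is that one item is enough.

**Theorem 1.** *There is an algorithm which, given $k$ bins of arbitrary capacities, either packs all items except one largest item or correctly reports that the items do not all fit, in time*
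$$2^{O(k^2\log k)}\cdot L^{O(1)}.$$
*Within the same time bound, one can pack at least $OPT-1$ items, where $OPT$ is the maximum number of items that fit.*

By the hardness results above, the loss cannot be reduced to zero and the running time cannot be made polynomial in $k$, unless P = NP. The guarantee implies that of [10], although our dependence on $k$ is larger.

The result extends to items with profits. In MULTIPLE KNAPSACK, the task is to pack a subset of maximum total profit $OPT$ into the $k$ bins. For one bin, Dantzig's greedy rule [5] loses at most the largest profit $p_{\max}$ of an item. For $k$ bins, the same argument bounds the loss by $kp_{\max}$. We show that the one-bin guarantee can be kept for any fixed number of bins.

**Theorem 2.** *For* MULTIPLE KNAPSACK *with $k$ bins, one can compute a packing of profit at least*

*(i) $OPT-p_{\max}$ in time $2^{O(k^4\log k)}L^{O(k)}$, and*

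*(ii) $OPT-(1+\epsilon)p_{\max}$ in time $2^{(k/\epsilon)^{O(1)}}L^{O(1)}$, for any $0<\epsilon\le1$.*

A loss smaller than $p_{\max}$ is NP-hard to guarantee already for $k=2$, since for unit profits it means an exact solution. We do not know whether the guarantee of (i) can be achieved in FPT time for arbitrary profits.

The hardness proof in [10] goes through a vector version of the problem, with bins of varying capacities, and reduces it to the one-dimensional version. Once items may be omitted, these two versions behave very differently.

**Theorem 3.** *Let sizes and capacities be vectors in $\mathbb N^2$, where the capacities may differ. Distinguishing instances in which all items fit from instances in which every packing omits at least $g(k)$ items is*

*(i) NP-hard for every fixed $k\ge2$, if $g(k)=\lfloor k/2\rfloor$, and*

*(ii) W[1]-hard parameterized by $k$, even in unary encoding, if $g(k)=k^{1-\epsilon}$ for a fixed $0<\epsilon<1$.*

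The order of magnitude in (i) is tight, since a basic solution of the assignment LP splits at most $2k$ items.

The usual division into large and small items does not yield Theorem 1. There may be arbitrarily many items of nearly the same size, and then none of them is small compared to the omitted one. Instead, we spread the space of the omitted item over the bins, so that every item is close to one of $k+1$ common *anchor* sizes. Here "close" is measured against the free space in the item's own bin. We then locate the anchors by a bounded search and round a mixed integer linear program (MILP). This program is a variant of the slot-MILP of [2] in which each bin has its own precision.

## 2 Packing all but one item in FPT time

Item $j\in[n]=\{1,\dots,n\}$ has a positive integer size $s_j$, and bin $i\in[k]$ has a non-negative integer capacity $B_i$. We assume $k\ge2$. A *packing* is a tuple $Y=(Y_1,\dots,Y_k)$ of disjoint sets of items such that the *slack*
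$$\sigma_i=B_i-\sum_{j\in Y_i}s_j$$
of every bin is non-negative. A packing need not contain all items. For a positive integer $a$, let $\langle a\rangle$ be the largest power of two not exceeding $a$, and let $\langle0\rangle=0$. A number is *within $r$* of a set if it differs by at most $r$ from some element of the set.

We use the result of Lenstra [12], with the running time of Kannan [11]: an MILP with $d$ integer variables can be solved in time $2^{O(d\log d)}$ times a polynomial in its length.

### 2.1 Spreading the free space

A packing is *anchored* if there is a set $A$ of at most $k+1$ integers, called *anchors*, such that for every $i$, each item in bin $i$ has size within $\sigma_i$ of $A$. In particular, all bins without slack together contain at most $k+1$ different sizes.

As in linear grouping [6], the next proof moves items into the places of larger ones. It selects only one item per bin for this purpose.

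**Lemma 1.** *If a set $S$ of items can be packed and $z$ is a largest item of $S$, then $S\setminus\{z\}$ has an anchored packing. The anchors can be chosen to be $0$ and at most $k$ item sizes.*

*Proof.* Let $X$ be a packing of $S$ with $h$ non-empty bins. Choose a representative item from each of these bins, and let $c_1\ge\dots\ge c_h$ be their sizes. Put $c_{h+1}=0$, and call the numbers $\delta_i=c_i-c_{i+1}$ the *gaps*. Among all choices of representatives, take one for which the non-decreasing list of gaps is lexicographically largest. Renumber the bins so that the representative $u_i$ of size $c_i$ belongs to $X_i$, and let $A=\{c_1,\dots,c_{h+1}\}$.

We claim that every $u\in X_i$ has size within $\delta_i$ of $A$. Otherwise, choose $u$ instead of $u_i$. Deleting $c_i$ from the sequence removes the gap $\delta_i$ and shortens no other gap. Inserting $s_u$ creates only gaps larger than $\delta_i$. So for every $t\le\delta_i$ the number of gaps of length at most $t$ does not increase, and for $t=\delta_i$ it decreases. The sorted list becomes lexicographically larger, a contradiction.

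Now replace $u_i$ by $u_{i+1}$ in bin $i$ for every $i<h$, and remove $u_h$ from bin $h$. This gives a packing of $S\setminus\{u_1\}$ in which bin $i\le h$ has slack at least $\delta_i$. The moved items have sizes in $A$, so the packing is anchored. Finally, if $u_1\ne z$, put $u_1$ in the place of $z$. No slack decreases, and $s_{u_1}\in A$. □

### 2.2 Locating the anchors

A *frame* consists of a pair $(E_i,\pi_i)$ for each bin $i$, where $E_i$ is a set of at most $k+1$ rationals and $\pi_i\in\{0,1,2,4,\dots\}$. A packing *respects* the frame if, for every $i$, we have $\sigma_i\ge\pi_i/2$ and each item in bin $i$ has size within $4\pi_i$ of $E_i$.

The packing of Lemma 1 respects the frame with $E_i=A$ and $\pi_i=\langle\sigma_i\rangle$. There are $L^{O(k)}$ frames of this form, which is too many for an FPT algorithm. To reduce their number, we first show that only few orders of magnitude need to be tried. The counting argument is due to Goemans (see [15]).

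**Lemma 2.** *For $v\in\mathbb Z^d$, the set*
$$M=\{\langle a\cdot v\rangle \mid a\in\mathbb Z^d,\ \|a\|_\infty\le n,\ a\cdot v>0\}$$
*has $O(d\log(2dn))$ elements. It can be computed in time $2^{O(d\log d)}$ times a polynomial in $\log n$ and the length of $v$.*

*Proof.* Taking every second element of $M$, we get $t\ge|M|/2$ positive values $a\cdot v$, each more than twice the previous one. Their $2^t$ subset sums are distinct, and each has the form $a'\cdot v$ with $\|a'\|_\infty\le tn$. Hence $2^t\le(2tn+1)^d$, which gives the bound. To compute $M$, for each power of two $\mu\le n\|v\|_1$ solve the integer program $\mu\le a\cdot v\le2\mu-1$, $\|a\|_\infty\le n$. □

In the next lemma the items have colors. Theorem 1 uses a single color; more colors are needed only in Section 3.

**Lemma 3.** *Suppose the items are colored with $q$ colors. In time $(qk)^{O(k^2+qk)}L^{O(1)}$ one can compute a list of frames with the following property. For every anchored packing $Y$, some packing $Y'$ respects a frame in the list, and the set of items of $Y'$ arises from that of $Y$ by at most $k$ replacements of a packed item by an unpacked item of the same color.*

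*Proof.* We describe a procedure that makes guesses and outputs a frame. The list consists of the outputs over all sequences of guesses. In describing the correct guesses, we also transform $Y$ into $Y'$. The procedure itself never sees the packing.

Let $A$ be the set of anchors of $Y$. *Attach* each item in bin $i$ to an anchor that differs from its size by at most $\sigma_i$. A bin is *open* until the procedure fixes its pair $(E_i,\pi_i)$, and *closed* afterwards. An item is *open* if it lies in an open bin. An anchor is *live* if an open item is attached to it.

The procedure works in rounds, as long as some bin is open. Each round after the first starts with a known threshold $\theta>0$ and a known set $E$ of at most $k+1$ rationals, such that:

- every open bin has its original contents and has slack less than $\theta$;
- every live anchor $c$ has an estimate $e(c)\in E$ with $|c-e(c)|\le\theta/16$.

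A round has four steps.

**Step 1: finding the scale.** We define an integer $m\ge0$ and a set $R$ of at most $q(k+1)$ numbers such that
$$\text{every open bin has slack at most } m,\text{ and every live anchor is within } 2m \text{ of } R. \tag{1}$$
The procedure computes $R$ and guesses $\mu=\langle m\rangle$.

In the first round, take $m=\max_iB_i$ and $R=\{0\}$. In a later round, let $\sigma$ be the largest slack of an open bin, and guess which of the following cases holds.

*Case (a): $\sigma\ge\theta/16$.* Take $m=\sigma$ and $R=E$. Then (1) holds. As $\theta/16\le m<\theta$, there are $O(1)$ candidates for $\mu$.

*Case (b): $\sigma<\theta/16$.* For each $e\in E$ and each color, select a smallest item of that color among those with size in $[e-\theta/8,\,e+\theta/8]$, if there is one. Let $R$ be the set of sizes of the selected items.

An open item $j$ attached to $c$ satisfies $|s_j-e(c)|\le\theta/8$. So an item $b(j)$ was selected for $e(c)$ and the color of $j$, and
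$$0\le s_j-s_{b(j)}\le\theta/4 .$$
Let $m$ be the maximum of $\sigma$ and all these differences. Then $m\le\theta/4$, and (1) holds. To guess $\mu$, consider
$$\beta=\max_{i\text{ open}}\Big(B_i-\sum_{j\in Y_i}s_{b(j)}\Big)=\max_{i\text{ open}}\Big(\sigma_i+\sum_{j\in Y_i}(s_j-s_{b(j)})\Big).$$
The second expression gives $m\le\beta\le(n+1)m$. The first shows that $\beta$ is an integer combination of the capacities and the elements of $R$, with coefficients of absolute value at most $n$. If $m>0$, Lemma 2 with $d=k+|R|$ lists the candidates for $\langle\beta\rangle$, and each leaves $O(\log 2n)$ candidates for $\mu$. We add the candidate $\mu=0$.

In both cases, $m<\theta$.

**Step 2: refining the estimates.** If $m=0$, then by (1) the open bins have no slack and all live anchors belong to $R$. Guess the set $E'$ of live anchors, close every open bin with the pair $(E',0)$, and stop.

Otherwise, put $\theta'=\mu/(8k)$. By (1), every live anchor is within $32k\theta'$ of $R$. It therefore differs by at most $\theta'/16$ from a number $r+a\theta'/16$, where $r\in R$ and $a$ is an integer with $|a|\le512k$. Guess a set $E'$ consisting of one such number for each live anchor.

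**Step 3: an exchange.** This step affects only the packing. It applies if the round is not the first and every open bin has slack less than $\theta'$. Since $\theta'<m$, we are then in Case (b), and some open item $j$ has $s_j-s_{b(j)}=m$. Fix such an item.

If $b(j)$ is open, do nothing. Otherwise exchange the two items: $b(j)$ takes the place and the anchor of $j$, while $j$ goes to the closed bin that held $b(j)$, or becomes unpacked if $b(j)$ was unpacked. The open bin gains slack $m$, and one of its sizes changes by $m$. Each of its sizes therefore still differs from its anchor by at most the slack of the bin. We check below that the closed bin has enough room.

**Step 4: closing bins.** Guess which open bins now have slack at least $\theta'$. For each of them, guess $\pi_i=\langle\sigma_i\rangle$ and close the bin with the pair $(E',\pi_i)$. As $\theta'\le\sigma_i\le2m<32k\theta'$, there are $O(\log k)$ candidates for $\pi_i$. An open bin changed in Step 3 is closed here, so the next round can start with $\theta'$ and $E'$.

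**Correctness.** Suppose bin $i$ is closed in Step 4 with slack $\sigma^*\ge\theta'$. At that moment its sizes are within $\sigma^*+\theta'/16$ of $E_i$. An exchange in a later round increases one size in this bin by at most a quarter of that round's starting threshold. The thresholds decrease by a factor of at least $8$ per round, so all these increases sum to at most
$$\frac{\theta'}4\Big(1+\frac18+\frac1{64}+\cdots\Big)<\frac{\sigma^*}2 .$$
Thus the slack of the bin stays at least $\sigma^*/2\ge\pi_i/2$, and its sizes stay within $2\sigma^*<4\pi_i$ of $E_i$. Bins closed in Step 2 have all their sizes in $E_i$ and are never changed. Hence the final packing $Y'$ respects the frame. Every exchange involves two items of the same color and is followed by the closing of a bin, so there are at most $k$ replacements.

**Number of rounds.** At most $k$ rounds close a bin. Consider a round, other than the first, that closes none. Then Step 3 applies and $b(j)$ is open. The sizes of $j$ and $b(j)$ differ by $m$, and each differs from its anchor by less than $\theta'\le m/8$. So the distance between these two anchors lies in $[m/2,2m]$. Consequently, one of the at most $k$ distances between consecutive elements of $A$ lies in $[m/(2k),2m]$.

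In the next round, the scale is less than $\theta'\le m/(8k)$. The intervals $[m/(2k),2m]$ of different rounds are therefore disjoint, and there are at most $k$ rounds of this kind. We may thus abandon any sequence of guesses that takes more than $2k+1$ rounds.

**Running time.** A round has at most $(qk)^{O(k)}\log^2(2n)$ possible outcomes. Since $(\ln x)^t\le t!\,x$ for $x\ge1$, there are at most $(qk)^{O(k^2)}n$ sequences of guesses. Each use of Lemma 2 takes time $(qk)^{O(qk)}L^{O(1)}$. All thresholds and estimates are multiples of $1/(128k)$ and have polynomial length. □

### 2.3 From a frame to a packing

For $w\in\{1,2,4,\dots\}$, a *cell* of length $w$ is an interval $[aw,(a+1)w)$ with $a\in\mathbb Z$. A *fractional assignment* is a matrix $(x_{ij})\ge0$ with $\sum_ix_{ij}=1$ for every item $j$. The *load* of bin $i$ is $\sum_js_jx_{ij}$. For an interval $D$, we write $x_i(D)=\sum_{j:\,s_j\in D}x_{ij}$.

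The next lemma rounds a fractional assignment so that the error in each bin depends only on that bin's own cell length. It applies a forest argument in the spirit of [13] once for every length.

**Lemma 4.** *Let $w_1,\dots,w_k\in\{1,2,4,\dots\}$, and let $x$ be a rational fractional assignment such that $x_i(D)$ is an integer for every $i$ and every cell $D$ of length $w_i$. In polynomial time, one can find an integral assignment in which the load of each bin $i$ exceeds its load under $x$ by at most $2(w_i-1)$.*

*Proof.* We perform one phase for each power of two $\lambda=\max_iw_i,\dots,4,2$, in decreasing order. Before phase $\lambda$, the value $x_i(D)$ is an integer for every cell $D$ of length $\min\{w_i,\lambda\}$. The phase establishes the same property for $\lambda/2$.

For a cell $D$ of length $\lambda$, let $D^+$ and $D^-$ be its upper and lower half. Form a bipartite graph with an edge between bin $i$ and cell $D$ whenever $x_i(D^+)$ is not an integer. Only bins with $w_i\ge\lambda$ have edges. If $iD$ is an edge, then $x_i(D^-)$ is not an integer either, so both values are positive.

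Given edges $iD$ and $i'D$, a *transfer* from $i$ to $i'$ in $D$ works as follows. Choose items $j,j'$ with $s_j\in D^+$, $s_{j'}\in D^-$ and $x_{ij},x_{i'j'}>0$. Move an amount $\alpha$ of $j$ from $i$ to $i'$, and the same amount of $j'$ from $i'$ to $i$. This preserves $x_i(D)$ and $x_{i'}(D)$. It moves a load of $\alpha(s_j-s_{j'})$ from $i$ to $i'$, where $0<s_j-s_{j'}<\lambda$.

*Removing cycles.* If the graph has a cycle, transfer simultaneously from each bin of the cycle to the next, in the cell between them. Choose the amounts so that every transfer moves the same load $T$; then no load changes. Increase $T$ until an edge disappears or one of the decreasing variables reaches zero. If no edge has disappeared, choose new items and continue along the same cycle. A variable that has reached zero is not increased again during this process, so an edge disappears after at most $n+1$ steps. No edges are created. After treating at most $kn$ cycles, we are left with a forest.

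*Rounding the forest.* Root every non-trivial tree at a bin. Consider a cell $D$ of degree $g\ge1$. Since $\sum_ix_i(D^+)$ is an integer, the fractional parts of $x_i(D^+)$ over the neighbors of $D$ sum to an integer $F\le g-1$. Choose $F$ of the $g-1$ children of $D$. By transfers from the other neighbors to the chosen ones, round $x_i(D^+)$ up for the chosen bins and down for the others. Only the chosen bins gain load, and each gains less than $\lambda$. A bin is a child of at most one cell, so its load grows by less than $\lambda$ in this phase.

Over all phases, the load of bin $i$ grows by at most $w_i+w_i/2+\dots+2=2(w_i-1)$. At the end, each bin holds an integral amount of each size, and we distribute the items of that size accordingly.

The number of steps is polynomial. Each step multiplies the common denominator of $x$ by at most $k$ differences of item sizes, so all numbers keep polynomial length. □

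Given a frame, put $w_i=\max\{1,\pi_i/4\}$. Let $\mathcal D_i$ be the set of cells of length $w_i$ that contain a point within $4\pi_i$ of $E_i$. Then $|\mathcal D_i|\le33(k+1)$. Consider the following MILP in non-negative variables $x_{ij}$:
$$\sum_{i}x_{ij}=1\qquad\text{for every item } j, \tag{2}$$
$$\sum_js_jx_{ij}\le B_i-2(w_i-1)\qquad\text{for every bin } i, \tag{3}$$
$$x_{ij}=0\qquad\text{if } s_j \text{ lies in no cell of } \mathcal D_i, \tag{4}$$
$$x_i(D)\in\mathbb Z\qquad\text{for every bin } i \text{ and every } D\in\mathcal D_i. \tag{5}$$
It needs $O(k^2)$ integer variables, so it can be solved in time $2^{O(k^2\log k)}L^{O(1)}$. Since $2(w_i-1)\le\pi_i/2$, every packing that respects the frame satisfies (3)–(5).

The complete algorithm is the following.

**(1)** Delete a largest item.

**(2)** Apply Lemma 3 with $q=1$ to the remaining items.

**(3)** Solve the MILP for every frame in the list.

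**(4)** If some MILP is feasible, round its solution by Lemma 4. Otherwise, report that the original items do not fit.

*Proof of Theorem 1.* By constraints (4) and (5), Lemma 4 applies to any solution of the MILP. By constraint (3), the rounded assignment is a packing.

Suppose that the original items fit. By Lemma 1, the remaining items have an anchored packing. It leaves none of them unpacked, so the packing $Y'$ of Lemma 3 contains all of them too. Hence one of the MILPs is feasible. The total running time is $2^{O(k^2\log k)}L^{O(1)}$.

For the last statement, run the algorithm on the $t$ smallest items for each $t\in[n]$, and keep the largest packing found. The $OPT$ smallest items fit, so this packing has at least $OPT-1$ items. □

## 3 Additive approximation for Multiple Knapsack

Now item $j$ also has a profit $p_j\ge0$, and we may assume $p_{\max}>0$. The set of items to be packed is no longer known, so the rounding has to preserve profit. We achieve this with shorter cells and the method of Shmoys and Tardos [16].

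**Lemma 5.** *Given a frame, one can compute in time $2^{O(k^4\log k)}L^{O(1)}$ a packing whose profit is at least that of every packing respecting the frame.*

*Proof.* Let $K$ be the power of two with $k\le K<2k$, and put $w_i'=\max\{1,w_i/K\}$. Split each cell of $\mathcal D_i$ into cells of length $w_i'$. The endpoints of all these cells divide the line into $O(k^3)$ half-open intervals, which we call *blocks*. A block that meets a cell of $\mathcal D_i$ lies inside a cell of length $w_i'$.

Maximize $\sum_{i,j}p_jx_{ij}$ subject to $x\ge0$, constraints (3) and (4), $\sum_ix_{ij}\le1$ for every item $j$, and $x_i(C)\in\mathbb Z$ for every bin $i$ and block $C$. This MILP has $O(k^4)$ integer variables, and every packing respecting the frame is feasible for it. If it is infeasible, return the empty packing. Otherwise, fix the optimal values $y_{iC}=x_i(C)$, and compute an optimal vertex $x$ of the remaining linear program.

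Without the $k$ constraints (3), the feasible region of this linear program is a product of polytopes, one per block. Each of them is integral, being a face of a bipartite $b$-matching polytope. The vertex $x$ lies in a face of the product of dimension at most $k$. Faces of a product are products of faces, so $x$ is integral on all but at most $k$ blocks.

Consider one of the remaining blocks $C$. For each bin $i$, list its fractional items in $C$ by non-increasing size, and cut the list into $y_{iC}$ consecutive *slots* of amount $1$. This defines a fractional matching between slots and items that covers every slot. By integrality of the bipartite matching polytope, we can find an integral matching with the same or smaller support that covers every slot and has at least the same profit.

Let $a_t$ and $b_t$ be the largest and smallest size occurring in the $t$-th slot of bin $i$. Since $b_t\ge a_{t+1}$, passing to the integral matching raises the load of the bin by at most $\sum_t(a_t-b_t)\le w_i'-1$. Over all blocks, the increase is at most $k(w_i'-1)\le w_i-1$. By (3), the result is a packing. □

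*Proof of Theorem 2.* We may assume $OPT>0$. Lemma 1, applied to an optimal solution, gives an anchored packing $Y$ of profit at least $OPT-p_{\max}$.

For (i), try every set $A$ consisting of $0$ and at most $k$ item sizes, and all values $\pi_i\in\{0,1,2,4,\dots\}$ with $\pi_i\le B_i$. Setting $E_i=A$ gives $L^{O(k)}$ frames, one of which $Y$ respects. Apply Lemma 5 to each of them, and return the best packing.

For (ii), give item $j$ the color $\lfloor kp_j/(\epsilon p_{\max})\rfloor$. There are $q\le k/\epsilon+1$ colors, and profits of the same color differ by at most $\epsilon p_{\max}/k$. So the packing $Y'$ of Lemma 3 has profit at least $OPT-(1+\epsilon)p_{\max}$. Apply Lemma 5 to each frame in the list, and return the best packing. The time bound follows from Lemmas 3 and 5. □

## 4 Hardness of the two-dimensional problem

In this section, sizes and capacities are vectors in $\mathbb N^2$, and a packing must respect the capacities in both coordinates. Lemma 1 relied on the fact that, of any two items, one can take the place of the other. We construct many copies of a hard instance such that items of different copies cannot usefully replace each other.

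**Lemma 6.** *Given $t\ge1$ and a one-dimensional instance $I$ with $n$ items and $h$ bins of capacity $B$, one can construct a two-dimensional instance $I'$ with $ht$ bins such that the following holds. If $I$ is feasible, then so is $I'$. Otherwise, every packing of $I'$ omits at least $t$ items. The construction takes time polynomial in $t$, $h$ and the length of $I$, and all numbers in $I'$ are at most $(t+2)^t(n+1)(B+1)$.*

*Proof.* We may assume that all sizes are at most $B$.

**Equalizing the sizes.** Add $(h-1)n$ items of size $0$. Then increase every size by $H=B+1$, and replace the capacity by $B'=nH+B$. There are now $hn$ items, each of size at least $H$, and $B'<(n+1)H$. So a packing of all items has exactly $n$ items in each bin. It follows that the new instance $J$ is feasible if and only if $I$ is.

**Item sizes and bin capacities.** Let $\lambda=t+2$, and let $\mathbf v_r=(\lambda^r,\lambda^{t-r})$ for $r\in[t]$. The instance $I'$ consists of $t$ copies of $J$, where all sizes and capacities of the $r$-th copy are multiplied by $\mathbf v_r$.

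**Correctness.** If $J$ is feasible, pack each copy into its own bins.

Conversely, consider any packing of $I'$ and a bin of copy $r$. Suppose it contains $a$ items of copy $r$, $a^+$ items of later copies, and $a^-$ items of earlier copies. The first coordinate gives $a+\lambda a^+\le n$, and the second gives $a+\lambda a^-\le n$. With $f=\max\{a^+,a^-\}$, the number of items in the bin is at most
$$a+2f\le n-(\lambda-2)f=n-tf.$$
Thus every bin holds at most $n$ items, and a bin containing an item of another copy holds at most $n-t$. There are $htn$ items and $ht$ bins, so a packing with such a bin omits at least $t$ items. If there is no such bin and $J$ is infeasible, then each of the $t$ copies loses an item. □

*Proof of Theorem 3.* For (i), apply Lemma 6 to the NP-hard case $h=2$, with $t=\lfloor k/2\rfloor$. If $k$ is odd, add a bin of capacity $(0,0)$.

For (ii), start from UNARY BIN PACKING, which is W[1]-hard parameterized by the number $h$ of bins [10]. Take $t=h^{\lceil1/\epsilon\rceil}$ and $k=ht$. Then $k^\epsilon\ge h$, so $t\ge k^{1-\epsilon}$. Both $k$ and $(t+2)^t$ depend only on $h$. Hence Lemma 6 gives a parameterized reduction, even when $I'$ is written in unary. □

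## References

1. K. Bringmann, A. Dürr, and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.
2. M. Buchem, L. Rohwedder, T. Vredeveld, and A. Wiese. Additive approximation schemes for load balancing problems. In *ICALP 2021*. arXiv:2007.09333.
3. C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.*, 35(3):713–728, 2005.
4. E. G. Coffman, J. Y.-T. Leung, and D. W. Ting. Bin packing: Maximizing the number of pieces packed. *Acta Informatica*, 9:263–271, 1978.
5. G. B. Dantzig. Discrete-variable extremum problems. *Oper. Res.*, 5(2):266–288, 1957.
6. W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica*, 1:349–355, 1981.
7. R. Hoberg and T. Rothvoss. A logarithmic additive integrality gap for bin packing. In *SODA 2017*. arXiv:1503.08796.
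8. E. Horowitz and S. Sahni. *Fundamentals of Computer Algorithms.* Computer Science Press, 1978.
9. K. Jansen. Parameterized approximation scheme for the multiple knapsack problem. *SIAM J. Comput.*, 39(4):1392–1412, 2009.
10. K. Jansen, S. Kratsch, D. Marx, and I. Schlotter. Bin packing with fixed number of bins revisited. *J. Comput. Syst. Sci.*, 79(1):39–49, 2013. Preliminary version in *SWAT 2010*.
11. R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.*, 12:415–440, 1987.
12. H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8:538–548, 1983.
13. J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46:259–271, 1990.
14. OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.
15. T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, volume 1, pages 429–478. Kluwer, 1998.
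16. D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 62:461–474, 1993.
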